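# Counting statistics for noninteracting fermions in a central potential beyond the area term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number $\mathcal N_R$ of fermions in a centered ball inside the bulk, in the ground state of a noninteracting Fermi gas in dimension $d\ge2$. The fermions are free, or confined by a smooth central potential for which $r^2(\mu-V(r))$ has a single, nondegenerate critical point in the gas. Smith, Le Doussal, Majumdar and Schehr computed the variance of $\mathcal N_R$ up to $o(h^{1-d})$, where $h$ is the semiclassical parameter. We determine each cumulant of order $p\ge2$ up to $O(h^{2-d-\eta})$, for any $\eta>0$. The expansion contains a term of fractional order $h^{5/3-d}$, produced by the orbits that graze the sphere. Its universal coefficient vanishes for the variance, so the two-term variance formula holds with the smaller remainder. The harmonic trap shows that, for estimates locally uniform in the Fermi energy, the exponent $2-d$ is optimal. For the third cumulant the coefficient is nonzero and we compute it. In particular, the third cumulant of free fermions in a disk grows like $(k_FR)^{1/3}$.

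---

The cumulants of the number of particles in a region are basic observables of a Fermi gas, and in the absence of interactions they also determine its entanglement entropy [2]. For free fermions the variance obeys an area law with a logarithmic enhancement [3,4]. In a trap the Fermi momentum depends on the position, and one wants to know how the potential enters these fluctuations.

Consider the single-particle Hamiltonian $-h^2\Delta+V$ at fixed Fermi energy $\mu$, so that a trap holds $N\asymp h^{-d}$ particles. For a central potential and a centered ball, Smith, Le Doussal, Majumdar and Schehr [1] found by a WKB calculation that
$$\operatorname{Var}\mathcal N_R=h^{1-d}\big[A\log(1/h)+B+o(1)\big],\tag{1}$$
with explicit $A$ and $B$. They also conjectured the terms of order $h^{1-d}$ in the higher cumulants. For general smooth potentials and domains, Deleporte and Lambert [5] proved the logarithmic term of the variance with error $O(h^{1-d})$. Ma and Zheng [6] obtained the leading term for general spectral functions, including the entropies. Finer results are known in $d=1$ for the models related to random matrices [7–10].

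None of these works goes below the area order $h^{1-d}$ in $d\ge2$ for general traps. This leaves open the size of the $o(1)$ in (1). It also leaves open the order of growth of the odd cumulants, whose area term vanishes (see [11] for this cancellation, and [12] for the singular three-point correlations of a planar Fermi gas). Here we answer the first question and find the leading term of the third cumulant.

We begin with the universal quantities in the results. With $G$ the Barnes function, set
$$\sum_{p\ge2}\beta_p\frac{s^p}{p!}=\log\Big[G\Big(1+\frac{is}{2\pi}\Big)G\Big(1-\frac{is}{2\pi}\Big)\Big],\qquad \mathcal B_p(X)=\beta_p+\mathbf 1_{p=2}\frac{\log X}{2\pi^2}.$$
Thus $\beta_2=(1+\gamma_E)/2\pi^2$, and $\beta_p=0$ for odd $p$. Let $C_p^{\rm Ai}(z)$ be the $p$-th cumulant of the number of points of the Airy process in $(-z,\infty)$, and define
$$\mathcal G_p(z)=C_p^{\rm Ai}(z)-\mathbf 1_{z>0}\,\mathcal B_p(8z^{3/2}),\qquad c_p=\int_{\mathbb R}\mathcal G_p(z)\,dz .$$
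The integral converges absolutely by Lemma 1 below.

For a one-dimensional well $U$ with turning points $x_-<R<x_+$, put
$$\delta=\mu-U(R),\quad T_-=\int_{x_-}^{R}\frac{dx}{2\sqrt{\mu-U}},\quad T=\int_{x_-}^{x_+}\frac{dx}{2\sqrt{\mu-U}},\quad \tau=\frac T\pi\sin\frac{\pi T_-}{T}.\tag{2}$$
If $x_+=\infty$, then $T=\infty$ and $\tau=T_-$.

In $d\ge2$ let $F(r)=r^2(\mu-V(r))$. We assume one of the following.

* **Trap.** $V$ is smooth on $[0,\infty)$ and tends to $+\infty$, with $V<\mu$ on $[0,r_e)$ and $V>\mu$ on $(r_e,\infty)$. The function $F$ has a single critical point $r_*$ in $(0,r_e]$, and $F''(r_*)<0$.
* **Free fermions.** $V=0$ and $\mu>0$. Then $r_e=r_*=\infty$.

For $0<R<r_e$ let $L_c=\sqrt{F(R)}$, the angular momentum of the orbits tangent to the sphere, and $s_R=\operatorname{sign}F'(R)$. For $L<L_c$, let $\delta(L)$ and $\tau(L)$ be given by (2) with $U=V+L^2/r^2$.

**Theorem 1.** *Under these assumptions, for fixed $d\ge2$, $0<R<r_e$, $p\ge2$ and $\eta>0$, as $h\to0$,*
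$$\begin{aligned}\langle\mathcal N_R^p\rangle^c={}&\frac{2h^{1-d}}{\Gamma(d-1)}\int_0^{L_c}L^{d-2}\,\mathcal B_p\Big(\frac{8\,\delta(L)\tau(L)}h\Big)dL\\&+s_R^{\,p}\,c_p\,\frac{L_c^{d-3}\,|RF'(R)|^{2/3}}{\Gamma(d-1)}\,h^{5/3-d}+O(h^{2-d-\eta}).\end{aligned}\tag{3}$$
*If $R\ne r_*$, the estimate is uniform under small variations of $\mu$. Moreover*
$$c_2=0,\qquad c_3=\frac{9\cdot2^{2/3}\,\Gamma(1/6)^2}{64\pi^3\,\Gamma(2/3)}=0.1647\ldots\tag{4}$$

The first line of (3) is, in our units, the prediction of [1]. Since $c_2=0$, the $o(1)$ in (1) is $O(h^{1-\eta})$. For the harmonic trap, the remainder in (3) with $p=2$ is not $o(h^{2-d}\log(1/h))$ uniformly in $\mu$. In this sense the exponent is optimal.

For the third cumulant the fractional term is the leading one when $R\neq r_*$, and it changes sign at $r_*$. For free fermions with $k_F=\sqrt\mu/h$, it reads
$$\langle\mathcal N_R^3\rangle^c=\frac{2^{2/3}c_3}{\Gamma(d-1)}(k_FR)^{d-5/3}+O\big((k_FR)^{d-2+\eta}\big).$$
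So the Widom expansion for two balls contains a non-integer power, already for a cubic polynomial. A relative correction $h^{2/3}$ from grazing rays is familiar in scattering by a sphere [13].

Theorem 1 rests on a formula in $d=1$ that is uniform from the bulk up to the edge. It joins the bulk and edge regimes, which are treated separately in [1].

**Theorem 2.** *Let $U$ be smooth on $\mathbb R$ and tend to $+\infty$. Suppose $U<\mu$ on $(x_-,x_+)$, $U>\mu$ outside $[x_-,x_+]$, and $U'(x_\pm)\ne0$. Put $z_0=\big(\frac3{2h}\int_{x_-}^R\sqrt{\mu-U}\big)^{2/3}$. For fixed $p\ge2$ and $c,\eta>0$, uniformly in $x_-<R\le x_+-c$,*
$$\langle\mathcal N_{(-\infty,R]}^p\rangle^c=\mathcal B_p\Big(\frac{8\delta\tau}h\Big)+\mathcal G_p(z_0)+O\Big(\frac{h^{1-\eta}}{\delta+h^{2/3}}\Big).\tag{5}$$

To prove (5) we write the cumulants as contour integrals, in the complex energy, of a $2\times2$ projection built from the Weyl solutions at $R$. The formula is in the spirit of the determinantal formulae of Bergère and Eynard [14]. We then show that distant energy scales decouple, in analogy with Basor's separation of Fisher–Hartwig singularities [15]. Two constants remain, and they are fixed by the known GUE and Airy asymptotics.

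In $d\ge2$ we sum (5) over the angular sectors, as in [1]. The error in (5) integrates to $O(h^{1-\eta})$ across the edge. The term $\mathcal G_p$ lives on a window $|L-L_c|\sim h^{2/3}$ and gives the second line of (3).

In conclusion, for centered balls the cumulants are now known down to the order at which shell effects appear in the harmonic trap. We do not evaluate $c_p$ for $p\ge4$, and we do not treat non-spherical domains. Our constants depend on $p$, so the fractional term in the entanglement entropy also remains open.

---

# Supplementary Material

## I. Generalities

The constants $c,C>0$ do not depend on $h$. We write $\tilde O(X)$ for a quantity that is $O(h^{-\eta}X)$ for every $\eta>0$. The order $p\ge2$ is fixed.

Let $P$ be the Fermi projection and $Q$ the indicator of the region. The particle number is a sum of independent Bernoulli variables, whose parameters are the eigenvalues of $QPQ$. Its $p$-th cumulant is therefore a fixed linear combination of the traces
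$$t_n=\operatorname{Tr}\,(QPQ)^n(1-QPQ),\qquad 1\le n<p.$$

We use two known results. In both, $s$ is real, the error is uniform for bounded $s$, and $m$ does not depend on $s$.

* For the number of Airy points in $(-z,\infty)$, as $z\to\infty$ ([9] and [10, Theorem 1.1]),
$$\log\langle e^{s\mathcal N}\rangle=ms+\sum_{j\ge2}\mathcal B_j(8z^{3/2})\frac{s^j}{j!}+O(z^{-3/2}\log z),\qquad m=O(z^{3/2}).$$
* For the number of GUE eigenvalues below a fixed $R\in(-1,1)$, with weight $e^{-2Nx^2}$ ([7] and [8, Theorem 1.1]), the same formula holds with argument $8N(1-R^2)^{3/2}$, error $O(N^{-1}\log N)$ and $m=O(N)$.

We only need $|s|\le1$, where the series converges.

**Lemma 1.** *For every $\eta>0$, as $z\to+\infty$, we have $\mathcal G_p(z)=O(z^{-3/2+\eta})$ and $(C_p^{\rm Ai})'(z)=O(z^{-1+\eta})$. Both functions decay faster than any power as $z\to-\infty$. The $p$-th GUE cumulant is $\mathcal B_p(8N(1-R^2)^{3/2})+o(1)$.*

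*Proof.* The error terms above are holomorphic in $|s|<1$, where they are $O(z^{3/2})$ and $O(N)$ respectively. Apply the two-constants theorem in each half-disk. On a sufficiently small disk it gives the bounds $O(z^{-3/2+\eta})$ and $o(1)$. Cauchy's inequalities then give the estimates for $\mathcal G_p$ and for the GUE.

Next, $C^{\rm Ai}_p$ is the trace of a polynomial in the operator on $L^2(0,\infty)$ with kernel $\int_{-z}^\infty{\rm Ai}(x+u){\rm Ai}(y+u)\,du$. The $z$-derivative of this kernel is ${\rm Ai}(x-z){\rm Ai}(y-z)$. Hence its $n$-th derivative has trace norm $O(z^{n/2})$, and $\mathcal G_p^{(n)}=O(z^{n/2})$. Interpolating on $[z,z+z^{-1/2}]$ with $n$ large gives $\mathcal G_p'=O(z^{-1+\eta})$. The decay at $-\infty$ follows from the same kernel. ∎

Write $u\wedge v=u_1v_2-u_2v_1$, and let
$$\mathbf a(z)=\binom{{\rm Ai}(-z)}{-{\rm Ai}'(-z)},\qquad \mathbf b(z)=\binom{{\rm Bi}(-z)}{-{\rm Bi}'(-z)},\qquad \mathbf e=\mathbf b+i\mathbf a,\qquad \xi=\tfrac23z^{3/2}.$$
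Then $\mathbf a\wedge\mathbf e=-1/\pi$. Define
$$\mathcal Av=\mathbf a\,\frac{v\wedge\mathbf e}{\mathbf a\wedge\mathbf e},\qquad \mathcal Mv=\mathbf a\,\frac{v\wedge\mathbf a}{\mathbf a\wedge\mathbf e}.$$
For any $t$, the matrix $\mathcal A+(t-i)\mathcal M$ projects onto $\mathbf a$ along $\mathbf b+t\mathbf a$. Let $\mathcal F(k)$ be the projection onto $(1,-ik)$ along $(1,ik)$.

Put $\langle z\rangle=1+|z|$, and use the norm $|y_1|+\langle z\rangle^{-1/2}|y_2|$. For $\operatorname{Im}z\ge0$, the standard Airy asymptotics [16] give
$$\|\mathbf a\|\asymp\langle z\rangle^{-1/4}e^{\operatorname{Im}\xi},\quad\|\mathbf e\|\asymp\langle z\rangle^{-1/4}e^{-\operatorname{Im}\xi},\quad\|\mathcal A\|\lesssim1,\quad\|\mathcal M\|\lesssim e^{2\operatorname{Im}\xi},\tag{S1}$$
$$\|\mathcal A(z)-\mathcal F(\sqrt z)\|\lesssim|z|^{-1/2}\operatorname{dist}(z,\mathbb R_+)^{-1}\qquad(|z|\ge1).\tag{S2}$$
For (S2), note that the difference is $O(|z|^{-3/2}+\mathbf 1_{\arg z\le\pi/2}\,e^{-2\operatorname{Im}\xi})$, and that $\operatorname{Im}\xi\gtrsim|z|^{1/2}\operatorname{Im}z$ when $\arg z\le\pi/2$. Integrating $\xi'=\sqrt z$ vertically also gives
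$$\operatorname{Im}\xi\le|z|^{1/2}\operatorname{Im}z.\tag{S3}$$

## II. Counting statistics and Weyl solutions in $d=1$

Let $H=-h^2\partial_x^2+U\ge\mu-C$ be self-adjoint on an interval containing $R$, with separated boundary conditions. Let $Q=\mathbf 1_{x<R}$. We assume that the Dirichlet restriction of $H$ to $x<R$ has discrete spectrum.

Write the energy as $\mu+w$. Let $\psi_\mp(w)$ be the Weyl solutions at the left and right ends, and $y_\mp=(\psi_\mp(R),h\psi_\mp'(R))$ their Cauchy data. Our basic object is the projection
$$\mathcal P(w)v=y_-\,\frac{v\wedge y_+}{y_-\wedge y_+}.$$
It satisfies $\mathcal P(\bar w)=\overline{\mathcal P(w)}$. All matrix functions below are extended to the lower half-plane by this rule.

Fix angles $\pi/3<\vartheta_0<\dots<\vartheta_n<\pi/2$ and large radii $\Lambda_0>\dots>\Lambda_n$. Let $\Gamma_j$ be the positively oriented boundary of $\{|w|<\Lambda_j,\ |\arg w|>\vartheta_j\}$. These contours are nested and meet only at $0$. Set
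$$I_n[X]=\frac1{(2\pi i)^{n+1}}\int_{\Gamma_0\times\dots\times\Gamma_n}\frac{\operatorname{tr}\big[(1-X(w_n))X(w_{n-1})\cdots X(w_0)\big]}{(w_0-w_1)\cdots(w_{n-1}-w_n)(w_n-w_0)}\prod_j dw_j.\tag{S4}$$

**Lemma 2.** *Suppose that $\mu$ is not an eigenvalue, that $\mathcal P$ is bounded on the contours, and that $I_n[\mathcal P]$ converges absolutely. Then $t_n=I_n[\mathcal P]$.*

*Proof.* Let $\Theta(w)v$ be the function that solves the equation at energy $\mu+w$ on each side of $R$, with Cauchy data $\mathcal Pv$ on the left and $-(1-\mathcal P)v$ on the right. Then $Q\Theta=\Theta\mathcal P$. Green's formula gives $\|\Theta(w)\|=O(|\operatorname{Im}w|^{-1/2})$ at fixed $h$, which is integrable along the contours.

The jump of $\Theta(w)v$ at $R$ does not depend on $w$. Hence $\Theta(w')v-\Theta(w)v$ is in the domain of $H$, and
$$(H-\mu-w')^{-1}\Theta(w)=\frac{\Theta(w')-\Theta(w)}{w'-w}.$$
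The projection $P$ is the strong principal value of $-\frac1{2\pi i}\int_{\Gamma_j}(H-\mu-w')^{-1}dw'$. So, for nonreal $w$ outside $\Gamma_j$,
$$PQ\,\Theta(w)=\frac1{2\pi i}\int_{\Gamma_j}\frac{\Theta(w')\mathcal P(w)}{w-w'}\,dw'.\tag{S5}$$

The off-diagonal part of the Green function has rank one, so
$$QP(1-Q)=\frac1{2\pi i}\int_{\Gamma_0}\frac{Q\psi_-\otimes(1-Q)\psi_+}{h\,y_-\wedge y_+}\,dw_0,\qquad Q\psi_-=\Theta(w_0)y_-.$$
This integral converges in trace norm. Indeed, for normalized Cauchy data $\|Q\psi_-\|$ is bounded, by discreteness on the left.

Insert it in $t_n=\operatorname{Tr}\,(1-Q)(PQ)^nP(1-Q)$ and apply (S5) $n$ times. The last pairing is given by Green's formula:
$$\int_{x>R}\psi_+(w_0)\,\Theta(w_n)v\,dx=h\,\frac{\big((1-\mathcal P(w_n))v\big)\wedge y_+(w_0)}{w_n-w_0}.$$
Since $(My_-\wedge y_+)/(y_-\wedge y_+)=\operatorname{tr}(M\mathcal P)$ for any matrix $M$, we obtain (S4). ∎

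Assume now that $\delta=\mu-U(R)$ is bounded. Define
$$\delta_*=|\delta|+h^{2/3},\qquad\kappa(w)=(|\delta+w|+h^{2/3})^{1/2},\qquad\sigma(w)=\frac{|w|}{(\delta_*+|w|)^{1/2}}.$$
On the contours, $\kappa^2\asymp\delta_*+|w|$. From now on, vectors and matrices at the point $w$ are measured in the norm $|y_1|+|y_2|/\kappa(w)$.

Let $\mathcal T[X]$ be the combination of the $I_n[X]$ that gives the $p$-th cumulant, with the integration restricted to $|w_j|\ge h^3$ for all $j$.

**Lemma 3.** *Let $X,Y,Y'$ be uniformly bounded on the contours.*

(a) *$\mathcal T[X+Y]-\mathcal T[X]=\tilde O(\sup\|Y\|)$.*

(b) *If $\|Y\|\le\alpha\sigma$ and $\|Y'\|\le\alpha'/\sigma$, then*
$$\mathcal T[X+Y+Y']-\mathcal T[X+Y]-\mathcal T[X+Y']+\mathcal T[X]=\tilde O(\alpha\alpha').$$

(c) *If $\|(1-X(w))X(w')\|\lesssim(|w|+|w'|)/h$ for $|w|,|w'|\le ch$, then $I_n[X]$ converges absolutely, and the restriction to $|w_j|\ge h^3$ changes it by $O(h)$.*

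*Proof.* Put $\rho_j=|w_j|$. Points on distinct contours satisfy $|w_i-w_j|\gtrsim\rho_i+\rho_j$.

Conjugate the $j$-th matrix by $\operatorname{diag}(\kappa_j^{-1/2},\kappa_j^{1/2})$, where $\kappa_j=\kappa(w_j)$. If $\rho_i\le\rho_j$ are adjacent in the cycle, the change of basis between them costs $(\kappa_j/\kappa_i)^{1/2}$. Also $\sqrt{\rho_i\rho_j}/|w_i-w_j|\lesssim(\rho_i/\rho_j)^{1/2}$. The product of these two factors is $\asymp(\sigma_i/\sigma_j)^{1/2}$.

The cycle runs from the smallest $\sigma$ to the largest and back. Hence, for arbitrary matrices $X_j$ and with $w_{n+1}=w_0$,
$$\frac{|\operatorname{tr}X_n\cdots X_0|}{\prod_j|w_j-w_{j+1}|}\lesssim\frac{\sigma_{\min}}{\sigma_{\max}}\prod_j\frac{\|X_j\|}{\rho_j}.\tag{S6}$$
Each restricted integral $\int|dw|/|w|$ is $O(\log(1/h))$, which proves (a).

In (b), every surviving term contains $Y(w_i)$ and $Y'(w_j)$ for some $i\neq j$. We conclude using $\sigma_{\min}/\sigma_{\max}\le\sigma_j/\sigma_i$.

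In (c), (S6) gains a factor $\min(1,\rho_{\max}/h)$. The integrand is then $\lesssim h^{-4/3}\rho_{\min}\prod\rho_j^{-1}$, whose integral over $\rho_{\min}<h^3$ is $\tilde O(h^{5/3})$. ∎

## III. Calculation of $\mathcal P(w)$

We only need asymptotics at real energies, which we collect in one condition.

**Condition (A).** We have $-Ch^{1/2}\le\delta\le C$, and $|U'|\le C$ within distance $c$ of $R$. There are real functions $\lambda(w)\ge c$ and $S(w)$ on $|w|\le c$, uniformly bounded with all their derivatives, as follows. Put
$$\zeta=\frac{\delta+w}{\lambda^2},\quad z=h^{-2/3}\zeta,\quad D=\operatorname{diag}(1,h^{1/3}\lambda),\quad\Phi=\frac Sh,$$
$$T=S'(0),\qquad T_-=\zeta'(0)\sqrt{\max(\zeta(0),0)}.$$
Then $\zeta'\ge c$ and $T-T_-\ge c$. For real $|w|\le c$, suitable multiples of $y_\pm$ satisfy
$$\|y_--D\mathbf a(z)\|\lesssim\frac\varepsilon\kappa\|D\mathbf a(z)\|,\qquad\|y_+-D(\mathbf b(z)\cos\Phi+\mathbf a(z)\sin\Phi)\|\lesssim\frac\varepsilon\kappa\|D\mathbf e(z)\|.\tag{S7}$$
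Here $\varepsilon\ge h$, and $\varepsilon/\kappa(0)$ is smaller than a sufficiently small constant.

We also allow an *open* case. There $y_+$ is continuous up to the real axis from above, and its approximation in (S7) is $D\mathbf e(z)$. In that case read $T=\infty$, $e^{2i\Phi}=0$ and $\tan\Phi=i$ below, and ignore conditions on $\Phi(0)$.

Note that $\kappa\asymp h^{1/3}\langle z\rangle^{1/2}$, so $D$ carries the norm of Section I to the present one.

Condition (A) is verified in two ways.

**(i) Through a turning point.** Let $\zeta(x,w)$ be the Langer variable. It is the increasing solution of $\zeta\zeta_x^2=\mu+w-U(x)$ that vanishes at the left turning point.

Olver's theorem [16, Ch. 11, Theorem 3.1] applies on a compact interval containing only this turning point. It gives two solutions whose Cauchy data at each $x$ are $\zeta_x^{-1/2}$ times
$$D\mathbf a+O(h/\kappa)\|D\mathbf a\|\qquad\text{and}\qquad D\mathbf b+O(h/\kappa)\|D\mathbf e\|,$$
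where $\lambda=\zeta_x$ and all quantities are formed at $x$.

Since $\psi_-'/\psi_-\ge0$ in the left forbidden region, $\psi_-$ is the first solution up to an exponentially small admixture of the second. The same applies to $\psi_+$ at the right turning point. Matching in the middle of the well expresses $\psi_+$ through the two left solutions, with coefficients $\sin\Phi+O(h)$ and $\cos\Phi+O(h)$. Here $S=\int\sqrt{\mu+w-U}$ over the well.

Thus (A) holds with $\varepsilon=h$ for $x_--Ch^{1/2}\le R\le x_+-c$, uniformly over compact families of wells. For $\delta>0$, the quantities $T_-$ and $T$ are those of (2).

**(ii) From the WKB form.** Let $\delta\ge c$ and $k=\sqrt{\delta+w}$. Suppose that, up to normalization and errors $O(\varepsilon)$,
$$y_-=(\sin\chi,\ k\cos\chi),\qquad y_+=(\cos(\Phi-\chi),\ k\sin(\Phi-\chi)),\qquad\chi=\frac{S_-(w)}h+\frac\pi4,$$
where $S_-$ is uniformly smooth and $S_-,\ S_-',\ S'-S_-'\ge c$. The Airy asymptotics then give (S7) with $\zeta=(3S_-/2)^{2/3}$. We are free to add a bounded multiple of $\pi h$ of the form $\pi nh=O(1)$, $n\in\mathbb Z$, to $S_-$, as long as $S_-\ge c$.

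We now pass to complex energies.

**Lemma 4.** *Assume (A) and $\Phi(0)\in\pi\mathbb Z$. Fix a small $\eta>0$, and replace $\lambda$ and $S$ by their Taylor polynomials of degree at least $3/\eta$. On the upper halves of the contours,*
$$\mathcal P=D\big[\mathcal A(z)+(\tan\Phi-i)\mathcal M(z)\big]D^{-1}+O(\varepsilon/\kappa)\qquad(|w|\le h^{2\eta}),\tag{S8}$$
$$\mathcal P=\mathcal F(\sqrt{\delta+w})+O(h^{1-C\eta})\qquad(|w|\ge h^{2\eta}).\tag{S9}$$
*The second term in the bracket of (S8) is $O(e^{-c|w|/h})$. Moreover $\mu$ is not an eigenvalue, and $\mathcal P$ satisfies the hypothesis of Lemma 3(c).*

*Proof.* We work in the half-disk $|w|\le h^\eta$, $\operatorname{Im}w\ge0$. The Taylor replacement changes $\lambda$ and $S$ by $O(h^3)$, so it preserves (S7).

We have $\operatorname{Im}\zeta=(\zeta'(0)+o(1))\operatorname{Im}w$ and $\operatorname{Im}S=(T+o(1))\operatorname{Im}w$. By (S3) and $T-T_-\ge c$,
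$$\operatorname{Im}(\Phi-\xi)\ge c\operatorname{Im}w/h.\tag{S10}$$
By (S1) and (S10), the holomorphic vectors
$$y_-^0=(z+i)^{1/4}e^{i\xi}D\mathbf a,\qquad y^0_+=(z+i)^{1/4}e^{-i\xi}D\big[(1+e^{2i\Phi})\mathbf e-2ie^{2i\Phi}\mathbf a\big]$$
are bounded. The last bracket equals $2e^{i\Phi}(\mathbf b\cos\Phi+\mathbf a\sin\Phi)$.

Put $\tilde\kappa=(\delta+w+ih^{2/3})^{1/2}$. Then $|\tilde\kappa|\asymp\kappa$ and $0\le\arg\tilde\kappa\le\pi/2$. Normalize $y_\pm$ by
$$(y_\pm)_1\pm e^{-i\pi/4}(y_\pm)_2/\tilde\kappa=1.$$
The ratios $\pm(y_\pm)_2/(y_\pm)_1$ have nonnegative imaginary part. So the normalized vectors are holomorphic, continuous up to the real axis, and of norm $\asymp1$.

The functions $y_\pm\wedge y_\pm^0$ are therefore bounded in the half-disk, and they are $O(\varepsilon)$ on its diameter by (S7). The two-constants theorem bounds them by $C\varepsilon^{1-C|w|/h^\eta}$. This is $O(\varepsilon)$ for $|w|\le h^{2\eta}$, because $\varepsilon\ge h$.

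On the rays, and for $|w|\le ch$, we have $|1+e^{2i\Phi}|\gtrsim1$. Hence $|y_-^0\wedge y_+^0|\asymp\kappa$, so the two vectors form a well-conditioned basis. It follows that $y_\pm$ is proportional to $y_\pm^0+O(\varepsilon/\kappa)$ there. This proves (S8) and shows that $\mu$ is not an eigenvalue. The exponential bound follows from (S1) and (S10).

The direction of $y_-$ is holomorphic across the real axis. By what we have just proved, it stays in a small cap for $|w|\le ch$. By Cauchy's estimate it varies at rate $O(1/h)$ on a smaller disk. This gives the hypothesis of Lemma 3(c).

For (S9), let $k=\sqrt{\delta+w}$, so that $\operatorname{Im}k\gtrsim h^{2\eta}$. On $x>R$, let $\varphi$ be $e^{ik(x-R)/h}$ times a fixed cutoff equal to $1$ near $R$. Put $f=(H-\mu-w)\varphi$. Then $\|\varphi\|_2\lesssim h^{1/2-C\eta}$ and $\|f\|_2\lesssim h^{3/2-C\eta}$.

With $H_D$ the Dirichlet restriction, $\psi_+=\varphi-(H_D-\mu-w)^{-1}f$, and the resolvent has norm $O(h^{-2\eta})$. Green's formula gives
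$$h\,|h\psi_+'(R)-ik|=\Big|\int f\psi_+\Big|\lesssim h^{2-C\eta}.$$
The left solution is treated in the same way. ∎

## IV. Edge behavior and matching with the bulk in $d=1$

Put $z_0=z(0)$, $z_1=z'(0)$ and $D_0=D(0)$. Define
$$\gamma=\lambda(0)^2\zeta'(0)=1+O(\delta),\qquad\theta=\pi T_-/T.$$
For $\delta>0$ we have $z_0^{3/2}\gamma=\delta T_-/h$ and $\tau=T_-\sin\theta/\theta$.

**Proposition 5.** *Assume (A) and $\Phi(0)\in\pi\mathbb Z$. Then*
$$\langle\mathcal N^p_{x<R}\rangle^c=C_p^{\rm Ai}(z_0)+\frac{\mathbf 1_{p=2}\mathbf 1_{\delta>0}}{2\pi^2}\log\frac{\gamma\sin\theta}\theta+\tilde O\Big(\frac\varepsilon{\delta_*}\Big).\tag{S11}$$
*The main term equals $\mathbf 1_{\delta>0}\mathcal B_p(8\delta\tau/h)+\mathcal G_p(z_0)$.*

*Proof.* The last assertion follows from the two identities above. By Lemmas 2–4, the cumulant is $\mathcal T[\mathcal P]+O(h)$.

Fix a large constant $Z$. We call $z_0\ge Z$ the *bulk*, where $\delta\asymp\delta_*$. We call $z_0<Z$ the *edge*, where $|\delta|\lesssim h/\delta_*$.

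**Step 1: linearization.** Define
$$\mathcal A_0(w)=D_0\mathcal A(z_0+z_1w)D_0^{-1},\qquad\mathcal F_\gamma(w)=\mathcal F(\sqrt{\delta+\gamma w}),$$
$$\Delta(w)=\mathbf 1_{|w|\le h^{3/4}}\big(\tan(Tw/h)-i\big)D_0\mathcal M(z_0+z_1w)D_0^{-1}.$$
As in Lemma 4, $\|\Delta\|\lesssim e^{-c|w|/h}$. Let $Y=\mathcal F_1-\mathcal F_\gamma$ in the bulk, and $Y=0$ at the edge. We claim that on the contours
$$\mathcal P=\mathcal A_0+\Delta+Y+\tilde O(\varepsilon/\delta_*).\tag{S12}$$

For $|w|\ge h^{2\eta}$ this follows from (S9) and (S2). At the edge we also use $\|\mathcal F_1-\mathcal F_\gamma\|\lesssim|\delta|$.

For $|w|\le h^{2\eta}$ we start from (S8). Linearizing $\Phi$ and $z$ and freezing $D$ changes the second term by $O((|w|+|w|^2/h)e^{-c|w|/h})=O(h)$.

In the first term, suppose first that $|z|$ is large. We have the exact identities
$$D\mathcal F(\sqrt z)D^{-1}=\mathcal F_1,\qquad D_0\mathcal F(\sqrt{z_0+z_1w})D_0^{-1}=\mathcal F_\gamma.$$
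By (S2), the remainder $\mathcal A(z)-\mathcal F(\sqrt z)$ is $O(h/(\kappa|w|))$ on a disk of radius $ch^{-2/3}|w|$ about $z_0+z_1w$. Since $z-z_0-z_1w=O(h^{-2/3}|w|^2)$, Cauchy's estimate shows that linearizing this remainder costs $O(h/\kappa)$. Freezing $D$ costs the same.

If $|z|$ is bounded, we are at the edge and $|w|\lesssim h^{2/3}$. Linearizing the whole first term then costs $O(h^{2/3})$. This proves (S12).

**Step 2: the Airy term.** Up to a constant conjugation and an affine change of energy, $\mathcal A_0$ is the projection $\mathcal P$ of the operator $-\partial_x^2-x$, at $R=0$ and Fermi energy $z_0$. For that operator, $QPQ$ is the Airy kernel on $(-z_0,\infty)$.

The operator is not bounded below. The proof of Lemma 2 still applies, with the $j$-th factor $P$ replaced by the spectral projection on $(z_0-z_1\Lambda_j,z_0)$. Each such factor stands next to a $Q$, and $z_0-z_1\Lambda_j\le-ch^{-2/3}$. So the decay of ${\rm Ai}$ makes the change $O(h^\infty)$. Lemma 3(c) applies too, and
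$$\mathcal T[\mathcal A_0]=C_p^{\rm Ai}(z_0)+O(h).$$

**Step 3: the effect of $Y$, in the bulk.** Put $Y'=\mathcal A_0+\Delta-\mathcal F_\gamma$. Then
$$\|Y\|\lesssim\frac{\delta|w|}{\kappa^2}\lesssim\sqrt\delta\,\sigma,\qquad\|Y'\|\lesssim\frac h{\kappa|w|}\lesssim\frac h{\delta\sigma}.$$
Lemma 3(b), with $X=\mathcal F_\gamma$, gives
$$\mathcal T[\mathcal A_0+\Delta+Y]-\mathcal T[\mathcal A_0+\Delta]=\mathcal T[\mathcal F_1]-\mathcal T[\mathcal F_\gamma]+\tilde O(h/\sqrt\delta).$$

Substitute $w=\delta v$ and conjugate by $\operatorname{diag}(1,\sqrt\delta)$. The two matrix functions become $\mathcal F(\sqrt{1+v})$ and $\mathcal F(\sqrt{1+\gamma v})$. By Cauchy's theorem, the radii $\Lambda_j/\delta$ can be moved, one at a time, to fixed values.

The two functions differ by $O(|v|)$. By (S6), the difference of the integrals converges absolutely at $0$, and removing the cutoff costs $O(h)$. Thus
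$$\mathcal T[\mathcal F_1]-\mathcal T[\mathcal F_\gamma]=\omega(\gamma)+O(h),$$
where $\omega$ is a continuous function of $\gamma$ alone and $\omega(1)=0$.

**Step 4: the effect of $\Delta$.** This step is void in the open case. We construct a bounded function $\mathcal C$ that vanishes for $|w|>c\delta_*$ and satisfies $\|\mathcal A_0-\mathcal C\|\lesssim|w|/\delta_*$ for $|w|\le c\delta_*$. On all the contours we then have
$$\|\mathcal A_0-\mathcal C\|\lesssim\sigma/\sqrt{\delta_*},\qquad\|\Delta\|\lesssim h/(\sigma\sqrt{\delta_*}).$$
By Lemma 3(b),
$$\mathcal T[\mathcal A_0+\Delta]-\mathcal T[\mathcal A_0]=\mathcal T[\mathcal C+\Delta]-\mathcal T[\mathcal C]+\tilde O(h/\delta_*).\tag{S13}$$
Every term of the difference on the right contains $\Delta$. By (S6), the region where some $|w_j|>c\delta_*$ contributes $\tilde O(h/\delta_*)$, and we discard it.

*At the edge*, $\mathcal A$ and $\mathcal M$ are holomorphic and bounded on $|z-z_0|\le c\langle z_0\rangle$. By Cauchy's estimate we may take $\mathcal C=D_0\mathcal A(z_0)D_0^{-1}$. We may also replace $\mathcal M(z_0+z_1w)$ by $\mathcal M(z_0)$ in $\Delta$, at a cost $O(h/\delta_*)$.

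Then $\mathcal C$ and $\mathcal C+\Delta$ project onto the same real vector $D_0\mathbf a(z_0)$, in both half-planes. The numerator of (S4) vanishes, so (S13) is $\tilde O(h/\delta_*)$. The logarithm in (S11) is $O(h^{2/3})$ here, so (S11) is proved at the edge.

*In the bulk*, put $\mathbf e^*=\mathbf b-i\mathbf a$, and let $g(z)$ be the matrix with columns $e^{-i\xi}\mathbf e$ and $e^{i\xi}\mathbf e^*$. By the Airy asymptotics, $g(z_0)^{-1}g(z)$ is bounded on $|z-z_0|\le z_0/2$. On a smaller disk it is therefore $1+O(|z-z_0|/z_0)$.

Let $\Pi(r,r')$ be the projection onto $(-r,1)$ along $(1,r')$. Note that $\mathbf a\propto\mathbf e-\mathbf e^*$ and $\mathbf b\cos\Phi+\mathbf a\sin\Phi\propto\mathbf e+e^{2i\Phi}\mathbf e^*$. For $z=z_0+z_1w$,
$$\xi(z)-\xi(z_0)=T_-w/h+O(|z-z_0|^2/\sqrt{z_0}).$$
On the rays, the last error always comes multiplied by a decaying exponential. This is $e^{-c\sqrt{z_0}|z-z_0|}$ in $\mathcal A_0$, and $e^{-c|w|/h}$ in $\Delta$.

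Put $v=Tw/(\pi h)$. In the fixed, well-conditioned basis $D_0\mathbf e(z_0),D_0\mathbf e^*(z_0)$, we obtain
$$\mathcal A_0=\Pi(e^{2i\theta v},0)+O(|w|/\delta),$$
$$\Delta=\Pi(e^{2i\theta v},e^{2i(\pi-\theta)v})-\Pi(e^{2i\theta v},0)+O(h/\delta).$$
In the lower half-plane one conjugates and exchanges the two basis vectors.

Take $\mathcal C=\Pi(e^{2i\theta v},0)$, and replace $\Delta$ by its main term. The right side of (S13) becomes an integral in the variables $v_j$ whose integrand depends only on $\theta$. Its numerator is $O(e^{-c\min|v_j|})$. It is also $O(\max|v_j|)$, since all the ranges tend to $(-1,1)$ as $v\to0$.

The remaining factor is $O\big((\min|v_j|/\max|v_j|)\prod|v_j|^{-1}\big)$. So the integral over the full rays converges absolutely, to a value $\varpi(\theta)$, and the omitted parts are $\tilde O(h/\delta)$.

**Step 5: identification.** In the bulk we have shown that
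$$\langle\mathcal N^p_{x<R}\rangle^c=C_p^{\rm Ai}(z_0)+\omega(\gamma)+\varpi(\theta)+\tilde O(\varepsilon/\delta),\tag{S14}$$
without $\varpi$ in the open case.

Take $U=x^2$, $\mu=1$, $h=1/(2N)$ and $R=-\cos\theta$, for any $\theta\in(0,\pi)$. The fermions are distributed as the GUE eigenvalues of Section I. We have $\Phi(0)=\pi N$, $T=\pi/2$, $T_-=\theta/2$ and $\delta=\sin^2\theta$, so $8\delta\tau/h=8N\sin^3\theta$.

By (ii) of Section III, we may add a multiple of $\pi h$ to $S_-$. We choose it so that $\gamma=2\delta T_-/(3S_-(0))$ converges to any prescribed positive value as $N\to\infty$. Comparing (S14) with Lemma 1 gives
$$\omega(\gamma)+\varpi(\theta)=\frac{\mathbf 1_{p=2}}{2\pi^2}\log\frac{\gamma\sin\theta}\theta\qquad(\gamma>0,\ 0<\theta<\pi).$$
Since $\omega(1)=0$, this determines both functions and proves (S11). ∎

**Proof of Theorem 2.** Condition (A) holds with $\varepsilon=h$, by (i). It remains to remove the requirement $\Phi(0)\in\pi\mathbb Z$.

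At a point well inside the well, consider the difference of the Prüfer angles of $\psi_-$ and $\psi_+$. It increases strictly with the energy and equals $\Phi+\pi/2+O(\varepsilon)$ modulo $\pi$. So exactly one eigenvalue lies between two consecutive solutions of $\Phi\in\pi\mathbb Z$. We can therefore move $\mu$ by $O(h)$ to such a solution without changing $P$.

This moves $z_0$ by $O(h^{1/3})$, so $C_p^{\rm Ai}(z_0)$ changes by $\tilde O(h/\delta_*)$, by Lemma 1. The logarithmic term in (S11) is Lipschitz in $\mu$, because $\gamma$ and $\theta^2$ are and it vanishes at $\delta=0$. Thus (S11) holds for the original $\mu$, which gives (5). The same argument applies to the radial problems below. ∎

## V. Central potential in dimension $d$

As in [1], both $P$ and the indicator of the ball preserve the angular sectors. Hence
$$\langle\mathcal N_R^p\rangle^c=\sum_{\ell\ge0}g_d(\ell)\,\langle\mathcal N^p_{[0,R]}\rangle^c_\ell,\qquad g_d(\ell)=\frac{2\ell^{d-2}}{\Gamma(d-1)}+O\big((1+\ell)^{d-3}\big).\tag{S15}$$
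Sector $\ell$ has the potential $U=V+L^2/r^2$, where $L^2=h^2(\nu^2-\frac14)$ and $\nu=\ell+\frac d2-1$. Thus $L=h\ell+O(h)$ for large $\ell$, and
$$U-\mu=\frac{L^2-F(r)}{r^2},\qquad\delta=\frac{L_c^2-L^2}{R^2}.$$

Assume first that $R\ne r_*$. Fix $L_0$ small and $\ell_0$ large. We distinguish four ranges. In the free case, $\psi_+$ is the outgoing solution, whose Liouville–Green form holds up to infinity with error $O(h)$. We then use the open case of (A).

**1. $L_0\le L\le L_c+h^{1/2}$.** These potentials form a compact family of single wells with simple turning points, so (i) applies with $\varepsilon=h$. If $R>r_*$ and $L$ is near $L_c$, the turning point near $R$ is the right one. We then reflect the interval and count the particles in $r>R$, which multiplies the cumulant by $(-1)^p$. This does not affect $\mathcal B_p$, which vanishes for odd $p$.

**2. $\ell\ge\ell_0$ and $L\le L_0$.** Fix $K$ so that $\mu-U\ge c$ on $[KL,R]$. On $r\le KL$, substitute $r=L\rho$. This gives the potentials $V(L\rho)+\rho^{-2}$, a compact family with a simple turning point, and the semiclassical parameter $h/L$. So $\psi_-$ has the WKB form at $r=KL$, with error $O(h/L)$.

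On $[KL,R]$ put $q=\mu+w-U$. The Liouville–Green error [16, Ch. 6] is
$$O\Big(h\int|q^{-1/4}(q^{-1/4})''|\,dr\Big)=O(h/L).$$
The same splitting shows that $S_-$ and $S$ have bounded $w$-derivatives, and that $T_-$ and $T$ have bounded $L$-derivatives. So (ii) applies with $\varepsilon=h/L$.

**3. $\ell<\ell_0$.** In the variable $\rho=r/h$, the regular solution converges on $\rho\le K$ to $\sqrt\rho\,J_\nu(\rho\sqrt{\mu+w-V(0)})$. For large $K$, this has the WKB form at $\rho=K$ with error $O(1/K)$. The Liouville–Green error on $[Kh,R]$ is also $O(1/K)$.

So (ii) applies with $S_-=\int_0^R\sqrt{\mu+w-V}\,dr-\pi\nu h/2$ and with $\varepsilon$ a small constant. Proposition 5 shows that these cumulants are $\tilde O(1)$.

**4. $L>L_c+h^{1/2}$.** In a trap, $U-\mu\ge ch^{1/2}$ within distance $ch^{1/2}$ of one of the two sets $(0,R]$ and $[R,\infty)$. By Agmon's estimate, each occupied state has mass $O(e^{-ch^{-1/4}})$ in that set. There are only polynomially many such states, so these sectors contribute $O(h^\infty)$ in total.

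For free fermions the same conclusion follows from Kapteyn's inequality,
$$|J_\nu(\nu x)|\le\Big(\frac{xe^{\sqrt{1-x^2}}}{1+\sqrt{1-x^2}}\Big)^\nu\qquad(0<x\le1),$$
applied to the Bessel kernel.

Near $L_c$, write $z_0=h^{-2/3}\zeta_0(L)$. The function $\zeta_0$ is smooth. At $L=L_c$ we have $\lambda^3=|U'(R)|=|F'(R)|/R^2$, so
$$\zeta_0(L_c)=0,\qquad\zeta_0'(L_c)=-\frac{2L_c}{|RF'(R)|^{2/3}}.\tag{S16}$$

Let $\chi$ be a smooth cutoff, equal to $1$ near $L_c$ and supported in a small neighborhood of it. Put
$$M(L)=\mathbf 1_{L<L_c}\,\mathcal B_p(8\delta\tau/h)+s_R^{\,p}\,\chi(L)\,\mathcal G_p\big(h^{-2/3}\zeta_0(L)\big).$$
Away from $L_c$ we have $\mathcal G_p(z_0)=\tilde O(h)$. So in ranges 1 and 2, the cumulant of sector $\ell$ is
$$M(L)+\tilde O\Big(\frac h{\delta_*}+\frac1\ell\Big).$$
With the weights in (S15), these errors add up to $\tilde O(h^{2-d})$.

The form (S11) of the main term and Lemma 1 show that $M$ is continuous, with $M=\tilde O(1)$ and $M'=\tilde O(1/\delta_*)$. Its total variation is therefore $\tilde O(1)$, and it is $O(h^\infty)$ in range 4. Replacing the sum by an integral gives
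$$\langle\mathcal N_R^p\rangle^c=\frac{2h^{1-d}}{\Gamma(d-1)}\int_0^\infty L^{d-2}M(L)\,dL+\tilde O(h^{2-d}).$$

In the term with $\mathcal G_p$, use $z=h^{-2/3}\zeta_0(L)$ as the variable. Freeze the Jacobian and $L^{d-2}$ at $L_c$, and extend the integral to $\mathbb R$. By Lemma 1, both operations cost $\tilde O(h)$, so
$$\int L^{d-2}\chi\,\mathcal G_p\,dL=\frac{L_c^{d-2}}{|\zeta_0'(L_c)|}\,c_p\,h^{2/3}+\tilde O(h).$$
With (S16) this proves (3). All the estimates are uniform under small changes of $\mu$.

**The radius $R=r_*$.** Only the sectors near $L_c$ need a new argument. For $Ch\le\delta\le c$, substitute $r=R+\sqrt\delta\,x$ and divide $H-\mu$ by $\delta$. Since $F''(R)<0$, we get a compact family of wells, smooth in $\sqrt\delta$. The semiclassical parameter is $h/\delta$, and $x=0$ stays away from both turning points.

The quantity $\delta\tau/h$ is invariant under this scaling. Proposition 5 gives $\mathcal B_p(8\delta\tau/h)+\tilde O(h/\delta)$ for these sectors. The remaining sectors, with $\delta<Ch$, are empty except for $O(1)$ of them, each holding $O(1)$ particles. Summation gives (3), whose second term vanishes here.

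**Optimality.** For $V=r^2$ the eigenvalues are $h(2m+d)$, $m=0,1,\dots$. So the variance is constant on intervals of $\mu$ of length $2h$.

In (1), $A=\big(R^2(\mu-R^2)\big)^{(d-1)/2}/(\pi^2\Gamma(d))$ has a positive derivative in $\mu$. The coefficient $B$, given in closed form in [1], is smooth in $\mu$ for $R\ne r_*$. Across such an interval, the two-term formula therefore changes by at least $ch^{2-d}\log(1/h)$. The remainder must be of this size somewhere in the interval.

## VI. The constants $c_2$ and $c_3$

Let $K_x$ be the Airy kernel on $(x,\infty)$. By Tracy and Widom [17],
$$\partial_x^2\log\det(1-sK_x)=-q^2,\qquad q''=xq+2q^3,\qquad q\sim\sqrt s\,{\rm Ai}\ \text{ at }+\infty.$$
Thus $u=q^2=\sum_ks^ku_k$, where $u_k=k^{-1}\partial_x^2\operatorname{Tr}K_x^k$. It satisfies
$$u'''=6(u^2)'+4xu'+2u.$$
Each $u_k$ and its derivatives grow at most polynomially at $-\infty$ and decay superexponentially at $+\infty$.

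Put $\hat f(t)=\int e^{tx}f(x)\,dx$ for $\operatorname{Re}t>0$. Then
$$4t\hat u'+(2-t^3)\hat u=-6t\,\widehat{u^2},\qquad\hat u_1=\widehat{{\rm Ai}^2}=\frac{e^{t^3/12}}{2\sqrt{\pi t}}.$$
Write $\hat u_k=\hat u_1W_k$, and let $(u^2)_k$ be the coefficient of $s^k$ in $u^2$. Then
$$W_k'=-\tfrac32\,\widehat{(u^2)_k}\big/\hat u_1.\tag{S17}$$

Below, $\mathcal L$ denotes any polynomial in $\log t$. Suppose that $\widehat{(u^2)_k}=\mathcal L+j_kt+o(t)$ as $t\downarrow0$. Integrating (S17) gives
$$\widehat{\operatorname{Tr}K^k}=k\hat u_k/t^2=\text{const}\cdot t^{-5/2}+t^{-1}\mathcal L-\tfrac{3k}5j_k+o(1).$$
For $k=1$ this holds with $j_1=0$.

On the other hand, by the definition of $c_p$, the transform of $C_p^{\rm Ai}(-x)$ is $t^{-1}\mathcal L+c_p+o(1)$. We have $C_2^{\rm Ai}=\operatorname{Tr}(K-K^2)$ and $C_3^{\rm Ai}=\operatorname{Tr}(K-3K^2+2K^3)$. Comparing the constant terms,
$$c_2=\tfrac65j_2,\qquad c_3=\tfrac{18}5(j_2-j_3).\tag{S18}$$

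It remains to find $j_2$ and $j_3$. Plancherel's formula gives
$$\widehat{u_1u_k}(t)=\frac{e^{t^3/48}}{8\pi^2}J[W_k],\qquad J[W]=\int_{\mathbb R}\frac{e^{-ty^2/4}\,W(t/2+iy)}{\sqrt{t^2/4+y^2}}\,dy.$$

**The variance.** Here $(u^2)_2=u_1^2$ and $W_1=1$. With $K_0$ and $I_0$ now denoting the modified Bessel functions,
$$J[1]=e^{t^3/32}K_0(t^3/32)=\mathcal L+O(t^3\log t).$$
Hence $j_2=0$ and $c_2=0$.

**The third cumulant.** Here $(u^2)_3=2u_1u_2$. The constant $W_2(0)$ contributes a multiple of $J[1]$, which has no linear term. So we replace $W_2$ by $W=W_2-W_2(0)$. By (S17),
$$W'(v)=-a\,v^{1/2}e^{-X}K_0(X),\qquad X=v^3/32,\qquad a=\frac3{8\pi^{3/2}}.$$
Near $0$ we have $W=O(|v|^{3/2}|\log v|)$.

Move the upper half of the line $v=t/2+iy$ to the ray $\arg v=2\pi/3$. This is allowed for the following reason. In the strip $0\le\operatorname{Re}v\le t/2$, the growth of $W$ is at most $e^{3ty^2/32}$ times a polynomial, which the Gaussian dominates. In the sector $\pi/2\le\arg v\le2\pi/3$ the growth is polynomial. The real segment $[0,t/2]$ does not contribute, and we get
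$$J[W]=2\operatorname{Re}\int_{\rm ray}e^{t(v-t/2)^2/4}\,(1-t/v)^{-1/2}\,W(v)\,\frac{dv}v.$$

On the ray, $K_0(X)$ continues to $K_0(|X|)-2\pi iI_0(|X|)$. So for some constants $\alpha,\alpha'$,
$$W'=\alpha/v+O(|v|^{-4}),\qquad W=\alpha\log v+\alpha'+O(|v|^{-3}).$$
Replace the exponential by $e^{tv^2/4}$ and the square root by $1+t/(2v)$. The error is $O(t^{3/2}|\log t|)$.

Let $\mathsf M(s)=\int_{\rm ray}v^sW'(v)\,dv$. It converges for $-3/2<\operatorname{Re}s<0$, and its continuation to $0<\operatorname{Re}s<3$ is $\int v^s(W'-\alpha/v)\,dv$.

After an integration by parts, the term $t/(2v)$ gives $\frac t2\mathsf M(-1)+o(t)$. For the other term, differentiating in $t$ gives
$$\frac14\int e^{tv^2/4}vW\,dv=t^{-1}\mathcal L+\frac14\int v\,(W-\alpha\log v-\alpha')\,dv+o(1)=t^{-1}\mathcal L-\frac18\mathsf M(2)+o(1).$$
Therefore
$$j_3=\frac1{4\pi^2}\operatorname{Re}\Big[\mathsf M(-1)-\frac14\mathsf M(2)\Big].$$

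Put $m=(s+3/2)/3$. We use the classical Mellin transforms
$$\int_0^\infty X^{m-1}e^{-X}K_0\,dX=\frac{\sqrt\pi\,\Gamma(m)^2}{2^m\Gamma(m+\frac12)},\qquad\pi\int_0^\infty X^{m-1}e^{-X}I_0\,dX=\tan(\pi m)\,\frac{\sqrt\pi\,\Gamma(m)^2}{2^m\Gamma(m+\frac12)}.$$
Since $\operatorname{Re}\big[e^{2\pi im}(1-2i\tan\pi m)\big]=1+2\sin^2\pi m$, they give, for real $s$,
$$\operatorname{Re}\mathsf M(s)=-\frac a3\,(1+2\sin^2\pi m)\,\frac{\sqrt\pi\,16^m\,\Gamma(m)^2}{\Gamma(m+\frac12)}.$$

Let $m_0=\sqrt\pi\,2^{2/3}\,\Gamma(1/6)^2/\Gamma(2/3)$. Taking $m=1/6$ and $m=7/6$, we find $\operatorname{Re}\mathsf M(-1)=-am_0/2$ and $\operatorname{Re}\mathsf M(2)=-am_0/3$. So $j_3=-5am_0/(48\pi^2)$, and (S18) gives $c_3=3am_0/(8\pi^2)$. This is the value in (4), and the proof of Theorem 1 is complete. ∎
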